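# One Reference Suffices: A Short Proof of the MTLAB Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the true-risk regret bound for MTLAB, the online multi-task algorithm of Zimin & Lampert (2019). It rests on the observation that the hardest reference distribution does not depend on the samples, so uniformity over references comes for free. What remains is one exponential inequality per sample and one use of Markov's inequality.

The printed theorem needs two corrections, and we show by counterexamples that it is false without either. The decision set must be convex, and the confidence term lacks a factor of two. We prove the corrected theorem for all parameters, with half the original KL term. For convex decision sets, the same proof gives the inequality exactly as printed for a range of learning rates that includes the recommended one.

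## 1. Introduction

When related learning tasks arrive one after another, the data of earlier tasks should help with later ones. MTLAB (Zimin & Lampert, 2019; ZL below) achieves this by passing all samples through a single online learner. Its main guarantee bounds the regret in terms of *true risks*, simultaneously for all reference distributions.

The original analysis treats this as a problem in PAC-Bayes theory. It proves one deviation theorem for the sequence of iterates and another, uniform one for the references. These are joined by a union bound and then combined with a third theorem on the empirical regret.

Our main contribution is a proof that needs neither deviation theorem. PAC-Bayes bounds pay for uniformity because they must cover distributions chosen after seeing the data. In the regret bound, however, a reference appears only through its true risks and its divergence from the prior, and neither depends on the samples. It is therefore enough to treat one fixed reference, which can be done one sample at a time.

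Our second contribution is to correct the statement. The printed inequality cannot be proved in full generality, because it is false. We prove a bound stronger than the one the original argument establishes, and we show that its confidence coefficient cannot be lowered.

## 2. Regret on sequential tasks

We use the setting of ZL. Task $t$ has a data distribution $D_t$, a loss $\ell_t(h,z)\in[0,1]$ for hypotheses $h\in\mathcal H$, and a training set $z_{t,1},\dots,z_{t,m_t}$ drawn from $D_t$. The tasks may come from any stochastic process. As in ZL's proof, we condition on the task sequence, given which all samples are independent. Averaging over the tasks then gives the same probability bounds unconditionally.

For a function $f$ and a distribution $Q$ on $\mathcal H$, we write $f(Q)=\mathbb E_{h\sim Q}f(h)$. The true risk on task $t$ is $\mathrm{er}_t(h)=\mathbb E_{z\sim D_t}\ell_t(h,z)$, and $\bar m=n/\sum_{t=1}^n m_t^{-1}$ is the harmonic mean of the sample sizes.

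### 2.1. The algorithm and its guarantee

MTLAB takes a set $\Delta$ of distributions on $\mathcal H$, a prior $P$ and a learning rate $\eta>0$, none of which depends on the samples. Starting from $Q_{1,0}=P$, it computes

$$Q_{t,i}\in\operatorname*{argmin}_{\rho\in\Delta}\Big\{\frac{\eta}{m_t}\,\mathbb E_{h\sim\rho}\,\ell_t(h,z_{t,i})+\mathrm{KL}(\rho|Q_{t,i-1})\Big\},\qquad Q_{t+1,0}=Q_{t,m_t}.\tag{1}$$

As the definition presupposes, the minimizers are taken to exist and to be measurable in the data. The predictor for task $t$ is $\hat Q_t=\frac1{m_t}\sum_{i=1}^{m_t}Q_{t,i}$, and the regret against a reference $Q$ is

$$\mathcal R_n(Q)=\sum_{t=1}^n\mathrm{er}_t(\hat Q_t)-\sum_{t=1}^n\mathrm{er}_t(Q).$$

Theorem 1 of ZL asserts that with probability at least $1-\delta$, for all $Q\in\Delta$,

$$\mathcal R_n(Q)\le\frac{\eta n}{4\bar m}+\frac{2\,\mathrm{KL}(Q|P)+\log\frac2\delta}{\eta}.\tag{2}$$

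Their proof uses convexity of $\Delta$, through the Pythagorean inequality. Moreover, each of its two deviation bounds contributes $\frac1\eta\log\frac2\delta$, while equation (50) of their supplement retains only one copy. What the argument establishes is therefore, for convex $\Delta$,

$$\mathcal R_n(Q)\le\frac{\eta n}{4\bar m}+\frac{2\,\mathrm{KL}(Q|P)+2\log\frac2\delta}{\eta}.\tag{3}$$

We prove the following stronger statement. Complete proofs are in the supplementary material below.

**Theorem 1.** *Let $\Delta$ be convex, and fix $\eta>0$, $\delta\in(0,1)$ and $c\ge1$. With probability at least $1-\delta$, simultaneously for all $Q\in\Delta$,*

$$\mathcal R_n(Q)\le\frac{c\,\eta n}{4\bar m}+\frac{\mathrm{KL}(Q|P)+\frac2c\log\frac1\delta}{\eta}.\tag{4}$$

**Corollary.** *Let $\Delta$ be convex. The guarantee (3) holds for every $\eta>0$, and the printed guarantee (2) holds whenever $\eta^2n/\bar m\le4\log2$. For ZL's choice $\eta=\sqrt{\bar m/n}$, with probability at least $1-\delta$, for all $Q\in\Delta$,*

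$$\frac1n\mathcal R_n(Q)\le\frac1{\sqrt{n\bar m}}\Big(\frac12+\mathrm{KL}(Q|P)+\log\frac1\delta\Big).\tag{5}$$

Since $\frac12<\frac14+\log2$, inequality (5) implies the corollary of ZL with its printed constants.

### 2.2. Connection to the original proof

We retain one idea of ZL: the proximal step produces a term $-\mathrm{KL}(Q_{t,i}|Q_{t,i-1})$, which pays for the dependence of $Q_{t,i}$ on the current sample. Here that term is spent immediately, by Jensen's inequality.

The uniform PAC-Bayes theorem, the change of measure on a product of copies of $\mathcal H$, and the union bound all disappear. So does the description of (1) as a Gibbs update followed by a projection. The only concentration result we quote is Hoeffding's lemma for a single bounded variable. The second $\mathrm{KL}(Q|P)$ in (3) was the price of the uniform theorem, which explains its absence from (4).

## 3. Necessity of the corrections

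One might hope that a better argument would recover (2) for all learning rates. The next result excludes this, even with an arbitrary constant in front of the KL term.

**Theorem 2.** *Let $A\ge0$ and $0\le B<2$. There are an instance with two hypotheses and convex $\Delta$, a reference $Q\in\Delta$, and parameters $\eta,n,\delta$ such that, with probability greater than $\delta$,*

$$\mathcal R_n(Q)>\frac{\eta n}{4\bar m}+\frac{A\,\mathrm{KL}(Q|P)+B\log\frac2\delta}{\eta}.\tag{6}$$

The case $A=2$, $B=1$ refutes (2). More generally, given the leading term $\eta n/(4\bar m)$, the confidence coefficient $2$ in Theorem 1 with $c=1$ is optimal.

Convexity cannot simply be dropped either. The supplementary material gives a two-element set $\Delta$ on which MTLAB has linear regret at the recommended learning rate. The Gaussian families in ZL's implementation examples are not convex sets of distributions, so neither their proof nor ours covers them.

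## 4. Conclusion

The regret bound of MTLAB follows from a per-sample inequality for one fixed reference distribution. This route is shorter than the PAC-Bayes analysis, halves the KL term, and gives the optimal coefficient for the confidence term. For convex decision sets, the $1/\sqrt{n\bar m}$ bound on the average regret stands as ZL stated it.

# Supplementary material

## Related work

The closest work is ZL, whose proof is the only earlier one of this bound that we know. Haddouche & Guedj (2022) prove a general PAC-Bayes inequality for sequences of posteriors with data-dependent priors, which is a counterpart of ZL's deviation theorem for the iterates. Lugosi & Neu (2023) go in the opposite direction and derive PAC-Bayes bounds from regret bounds.

The individual tools below are known. Lemma S1 is the three-point inequality for proximal steps (Chen & Teboulle, 1993), a form of the Pythagorean inequality of Csiszár (1975). It also appears within ZL's empirical regret analysis. We prove it directly, by the mixture identity associated with Topsøe (1979). Bounding the exponential moment of a one-step inequality against a fixed optimum is an established technique for stochastic mirror descent (Ene & Nguyen, 2022; Liu et al., 2023). Comparison with a non-random reference is also familiar from PAC-Bayes excess risk bounds (Catoni, 2007; van Erven, 2014). Our contribution is the combination that yields MTLAB's uniform bound with the constant $1/4$, together with the counterexamples.

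## Examples

Both counterexamples use the following problem. Hypotheses and samples lie in $\{0,1\}$, the loss is $\ell_t(h,z)=\mathbb I[h\ne z]$, and $m_t=1$. The prior $P$ is uniform and the reference $Q$ is the point mass at $0$, so $\mathrm{KL}(Q|P)=\log2$. Every task has $\Pr[z=1]=(1-g)/2$ for a parameter $g\in(0,1]$. Hence $\mathrm{er}_t(1)-\mathrm{er}_t(0)=g$.

**A non-convex decision set.** Take $g=1$, $\Delta=\{P,Q\}$ and $\eta=1/\sqrt n$. In (1), staying at $P$ costs $\eta/2\le1/2$, whereas moving to $Q$ costs $\log2>1/2$. The algorithm never moves, so $\mathcal R_n(Q)=n/2$. For fixed $\delta$, the right-hand sides of (2) and (3) are only $O(\sqrt n)$.

**The full simplex.** Let $\Delta$ contain all distributions on $\{0,1\}$, and write $z_t$ for the sample of task $t$. Setting the derivative in (1) to zero shows that step $t$ multiplies the odds of hypothesis $1$ by $e^{\eta(2z_t-1)}$. With $W_t=\sum_{u\le t}(2z_u-1)$ and $\sigma(x)=1/(1+e^{-x})$, this gives

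$$\mathcal R_n(Q)=g\sum_{t=1}^n\sigma(\eta W_t).\tag{7}$$

We use this instance to prove Theorem 2.

## Proofs

Hoeffding's lemma (Hoeffding, 1963) states that a mean-zero random variable $Y$ with values in an interval of length $a$ satisfies $\mathbb E e^{\lambda Y}\le e^{\lambda^2a^2/8}$ for every real $\lambda$.

**Lemma S1** (three-point inequality)**.** *Let $f$ be bounded and measurable, let $\mu$ be a distribution, and let $\nu$ minimize $J(\rho)=f(\rho)+\mathrm{KL}(\rho|\mu)$ over a convex set $\Delta$. Then every $Q\in\Delta$ with $\mathrm{KL}(Q|\mu)<\infty$ satisfies*

$$J(\nu)+\mathrm{KL}(Q|\nu)\le J(Q).$$

*Proof.* For $0<\varepsilon<1$, let $\nu_\varepsilon=(1-\varepsilon)\nu+\varepsilon Q\in\Delta$ and $v_\varepsilon=d\nu_\varepsilon/d\mu$. For $\rho\in\{\nu,Q\}$ we have $J(\rho)=\mathbb E_\rho[f+\log v_\varepsilon]+\mathrm{KL}(\rho|\nu_\varepsilon)$. All terms are finite, because $J(\rho)<\infty$ and $d\rho/d\nu_\varepsilon$ is bounded. Averaging the two identities gives

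$$(1-\varepsilon)J(\nu)+\varepsilon J(Q)=J(\nu_\varepsilon)+(1-\varepsilon)\mathrm{KL}(\nu|\nu_\varepsilon)+\varepsilon\,\mathrm{KL}(Q|\nu_\varepsilon)\ge J(\nu)+\varepsilon\,\mathrm{KL}(Q|\nu_\varepsilon).$$

Thus $J(Q)-J(\nu)\ge\mathrm{KL}(Q|\nu_\varepsilon)=\int\big(q\log\frac q{v_\varepsilon}-q+v_\varepsilon\big)d\mu$, where $q=dQ/d\mu$. The integrand is nonnegative, so Fatou's lemma gives the claim as $\varepsilon\to0$. □

**Proof of Theorem 1.** Number the samples $z_s$ and iterates $Q_s$ consecutively, with $Q_0=P$. If sample $s$ belongs to task $t$, put

$$a_s=\frac\eta{m_t},\qquad \xi_s(h)=a_s\big(\mathrm{er}_t(h)-\ell_t(h,z_s)\big).$$

Set $V=\sum_sa_s^2=\eta^2n/\bar m$.

First fix one $Q\in\Delta$. We may assume $\mathrm{KL}(Q|P)<\infty$. Applying Lemma S1 to each step (1) shows inductively that all divergences below are finite, and that

$$a_s\big(\mathrm{er}_t(Q_s)-\mathrm{er}_t(Q)\big)\le\mathrm{KL}(Q|Q_{s-1})-\mathrm{KL}(Q|Q_s)+X_s,$$

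where $X_s=\xi_s(Q_s)-\mathrm{KL}(Q_s|Q_{s-1})-\xi_s(Q)$. Summing over $s$ gives

$$\eta\,\mathcal R_n(Q)\le\mathrm{KL}(Q|P)+\sum_sX_s.\tag{8}$$

By $e^{(x+y)/2}\le\frac12e^x+\frac12e^y$ and $c\ge1$, and then by Jensen's inequality,

$$\begin{aligned}e^{cX_s/2}&\le\tfrac12\exp\Big(\mathbb E_{Q_s}\Big[c\,\xi_s-\log\frac{dQ_s}{dQ_{s-1}}\Big]\Big)+\tfrac12e^{-c\,\xi_s(Q)}\\&\le\tfrac12\,\mathbb E_{h\sim Q_{s-1}}e^{c\,\xi_s(h)}+\tfrac12e^{-c\,\xi_s(Q)}.\end{aligned}$$

Given the earlier samples, $Q_{s-1}$ is fixed, and each of $\xi_s(h)$ and $\xi_s(Q)$ has mean zero and lies in an interval of length $a_s$. Exchanging the expectations over $h$ and $z_s$, we obtain from Hoeffding's lemma

$$\mathbb E\big[e^{cX_s/2}\,\big|\,z_1,\dots,z_{s-1}\big]\le e^{c^2a_s^2/8}.$$

Since $X_s$ depends only on $z_1,\dots,z_s$, iterating yields $\mathbb E\exp\big(\frac c2\sum_sX_s\big)\le e^{c^2V/8}$. By Markov's inequality, $\sum_sX_s\le\frac{cV}4+\frac2c\log\frac1\delta$ with probability at least $1-\delta$. Together with (8), this proves (4) for the fixed $Q$.

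Finally, (4) has the form $Z\le b(Q)$, where $Z=\sum_t\mathrm{er}_t(\hat Q_t)$ does not depend on $Q$ and $b(Q)$ is not random. Choose $Q^{(j)}\in\Delta$ with $b(Q^{(j)})\downarrow\inf_\Delta b$. The events $\{Z>b(Q^{(j)})\}$ increase with $j$, so

$$\Pr\big[\exists Q\in\Delta: Z>b(Q)\big]=\lim_{j\to\infty}\Pr\big[Z>b(Q^{(j)})\big]\le\delta.\qquad\square$$

**Proof of the Corollary.** Taking $c=1$ gives (3). Taking $c=2$ gives

$$\eta\,\mathcal R_n(Q)\le \tfrac V2+\mathrm{KL}(Q|P)+\log\tfrac1\delta.$$

This implies (2) when $V/4\le\log2$, and it is (5) when $V=1$. □

**Proof of Theorem 2.** We use the full simplex example with $\eta=2g$. Since $B<2$, we can fix $g\in(0,1)$ so small that $-B\log(1-g^2)<2g^2$. We then fix an integer $r\ge1$ so large that

$$4g^2\sigma(2gr)>2g^2-B\log(1-g^2).\tag{9}$$

Let $n=r+2j$. Let $E$ be the event that the first $r$ samples equal $1$, that $W_t\ge r$ for all $r\le t\le n$, and that $W_n=r$. The number of such sample sequences is the Catalan number $\frac1{j+1}\binom{2j}j\ge\frac{4^j}{(j+1)(2j+1)}$. Each contains $r+j$ ones and $j$ zeros, so

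$$\Pr[E]\ge\Big(\frac{1-g}2\Big)^r\frac{(1-g^2)^j}{(j+1)(2j+1)}.$$

Set $\delta=\Pr[E]/2$. As $j\to\infty$, the right-hand side of (6), multiplied by $\eta$, is

$$g^2(r+2j)+A\log2+B\log\tfrac2\delta\le j\big(2g^2-B\log(1-g^2)\big)+O(\log j).$$

On $E$, the last $2j$ terms of (7) give $\eta\,\mathcal R_n(Q)\ge4g^2\sigma(2gr)\,j$. By (9), for large $j$ inequality (6) holds throughout $E$, an event of probability $2\delta$. □

## References

Catoni, O. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS Lecture Notes–Monograph Series 56, 2007.

Chen, G. and Teboulle, M. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3):538–543, 1993.

Csiszár, I. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3(1):146–158, 1975.

Ene, A. and Nguyen, H. L. High probability convergence for accelerated stochastic mirror descent. arXiv:2210.00679, 2022.

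Haddouche, M. and Guedj, B. Online PAC-Bayes learning. In *Conference on Neural Information Processing Systems (NeurIPS)*, 2022.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Liu, Z., Nguyen, T. D., Nguyen, T. H., Ene, A., and Nguyen, H. L. High probability convergence of stochastic gradient methods. arXiv:2302.14843, 2023.

Lugosi, G. and Neu, G. Online-to-PAC conversions: Generalization bounds via regret analysis. arXiv:2305.19674, 2023.

Topsøe, F. Information-theoretical optimization techniques. *Kybernetika*, 15(1):8–27, 1979.

van Erven, T. PAC-Bayes mini-tutorial: A continuous union bound. arXiv:1405.1580, 2014.

Zimin, A. and Lampert, C. H. Tasks without borders: A new approach to online multi-task learning. In *ICML Workshop on Adaptive and Multitask Learning (AMTL)*, 2019.
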